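# Smoothed Residuals in Nonparametric Regression: Distribution-Free Confidence Bands and Adaptation to the Errors

Claude

*Autonomous unpublished manuscript*

The extent to which residuals can replace knowledge of the error distribution is studied. The regression function lies in a known Hölder ball of smoothness $s$ on $[0,1]^d$, the design points are uniformly distributed, and the errors are independent and identically distributed. A simultaneous confidence band for the curve, up to an additive constant, is constructed. It has coverage probability at least $1-1/n$ for every error distribution, with no assumption of a density, symmetry, or moments. For each fixed error distribution its width is of at most the classical order, and it can be smaller by a power of $n$. For error densities with a finite mean whose Hellinger modulus satisfies a growth condition, the width attains the minimax rate for *known* errors in two cases: when the likelihood ratios of translates have boundedly many monotone pieces, and when $s\le d$ and the errors are bounded. The restriction $s\le d$ in the second case is sharp. For $s>d$ every estimator loses a power of $n$ at some bounded error distribution, and the exact power is found over a range of roughness indices. Finally, suppose that $s>d$ and that the errors have mean 0, finite variance, and a jump in their density. The residual bootstrap then gives a simultaneous band for the curve itself with asymptotically exact coverage and width of order $n^{-1/2}$. The construction is randomized and uses exhaustive search.

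KEY WORDS: Adaptive estimation; Hellinger modulus; Nonregular errors; Resampling techniques.

## 1. INTRODUCTION

One reason for resampling residuals is that they carry information about the errors that a normal approximation discards. Härdle and Bowman (1988) explored this idea in kernel regression and found the benefit to be modest. With exponential errors their bootstrap intervals displayed the skewness, but covered no better than intervals based on asymptotic normality. Their attempt at simultaneous bands was frustrated by smoothing bias. Later bootstrap methods, such as those of Neumann and Polzehl (1998) and Hall and Horowitz (2013), treat the bias more effectively. They remain centered on local averages, so to first order the errors enter only through their variance.

This article takes up the underlying question. How much narrower can a band be made by using the shape of the error distribution, when that shape is visible only through residuals?

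*Condition 1.* $Y_i=m(X_i)+\varepsilon_i$ $(i=1,\dots,n)$, where the $X_i$ are uniform on $[0,1]^d$, the $\varepsilon_i$ have distribution $F$, and all of these variables are independent. The function $m$ belongs to the following class $\Sigma$. For a given $s>0$ and $r=\lceil s\rceil-1$, all partial derivatives of orders $0,\dots,r$ are bounded by 1, and those of order $r$ are Hölder continuous with exponent $s-r$ and constant 1.

Any other known radius is handled by rescaling the responses. We write $\beta=s/d$. Since $F$ is unrestricted, $m$ is identified only up to a constant, and error is measured by
$$\operatorname{osc}(\hat m-m)=\sup(\hat m-m)-\inf(\hat m-m).$$
A bound on this quantity gives simultaneous intervals for all differences $m(x)-m(x')$. In asymptotic statements $F$ is fixed, and $O_p$ is uniform over $m\in\Sigma$.

For normal errors the optimal uniform rate is $(\log n/n)^{\beta/(2\beta+1)}$ (Stone 1982). Adaptation to an unknown regular error density goes back to Stone (1975) and Bickel (1982). In nonparametric regression it improves the constant in the classical rate (Linton and Xiao 2007; Young, Shah, and Samworth 2026). Faster rates are known when the errors are assumed to have a sharp endpoint (Hall and Van Keilegom 2009; Jirak, Meister, and Reiss 2014). Baraud, Birgé, and Sart (2017) obtained integrated Hellinger risk bounds while selecting among error densities.

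The closest question has been studied for a location parameter. Compton and Valiant (2025) showed that the Hellinger two-point rate is nearly attainable for unknown mixtures of symmetric log-concave densities with a common center, but not for all symmetric unimodal densities. Compton and Schramm (2026) treated linear regression with symmetric log-concave errors. These are results on estimation. Distribution-free bands can be built from signs of residuals (Dümbgen and Johns 2004), but signs exploit the error distribution only near its median. We know of no earlier band that is valid for every $F$ and also attains the nonregular optimal rates, nor of an earlier determination of the smoothness at which adaptation to $F$ breaks down.

Section 2 constructs the band. Section 3 compares it with the best that can be done when $F$ is known. Section 4 adds a bootstrap step for the level of the curve, and Section 5 gives some discussion. Proofs are in the Appendix.

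## 2. A BAND FOR ARBITRARY ERRORS

Let $Z_1,\dots,Z_n$ be simulated independently from the logistic density $\kappa(z)=\{4\cosh^2(z/2)\}^{-1}$, and put $a_i=\tanh(Z_i/2)=-\kappa'(Z_i)/\kappa(Z_i)$. The logistic characteristic function is $\pi z/\sinh(\pi z)$. The duplication formula for $\sinh$ therefore gives
$$Z\overset{d}{=}Z'/2+W,\tag{1}$$
where $Z'$ is logistic and $W$ is independent of $Z'$, with density $(\pi\cosh w)^{-1}$.

A *score* is a Borel function $\psi$ with $|\psi|\le1$ and period $n$. Periodicity serves only to make the set of translations compact. For a score $\psi$ and a scale $\delta$, define
$$u(t)=E\psi(\varepsilon+t+\delta Z),\qquad v(t)=E\psi^2(\varepsilon+t+\delta Z),$$
$$b(t)=E\{a\,\psi(\varepsilon+t+\delta Z)\}=\delta u'(t).\tag{2}$$

The idea of the band is as follows. Suppose that, for a trial curve $f$, the function $u(m-f)$ is nearly constant over the design while $b(m-f)$ stays away from 0. Then $u$ is both nearly constant and steep on the range of $m-f$. That range is an interval, so it must be short. By (2), both properties can be checked from smoothed residuals without knowing $F$.

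We need some finite sets of curves. Let $C_0$, $\eta$, and $A$ be constants depending only on $s$ and $d$. They are chosen in that order, with $C_0$ large, $\eta$ small, and $A$ large. For $j\ge0$ put
$$\delta_j=2^{-j},\qquad M_j=\big\lceil\{C_0/(\eta\delta_j)\}^{1/s}\big\rceil^d,\qquad \gamma_j=AM_j\frac{\log n}{n},$$
and let $j^*$ be the first $j$ with $\gamma_j\ge1$. Divide $[0,1]^d$ into $M_j$ equal cubes. *Local coordinates* on a cube are obtained by translating and dilating it onto $[0,1]^d$.

For $f\in\Sigma$, let $\Pi_jf$ be, on each cube, the Taylor polynomial of degree $r$ in local coordinates, with coefficients rounded to multiples of $\eta\delta_j/C_0$. We take $C_0$ so large that $\|f-\Pi_jf\|_\infty\le\eta\delta_j/2$. Let
$$\mathcal G_j=\{\Pi_jf-t:\ f\in\Sigma,\ t\in[0,n]\cap\eta\delta_jn^{-2}\mathbb Z\}.$$

Split the data into three parts of size $N=\lfloor n/3\rfloor$. Within a part, for a cube $Q$ of volume $|Q|$, write
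$$\langle U\rangle_Q=(N|Q|)^{-1}\sum_{X_i\in Q}U_i .$$
Given $j$, $g\in\mathcal G_j$, and $\psi$, put
$$R_i=Y_i-g(X_i)+\delta_jZ_i,\qquad \hat\sigma_Q^2=\gamma_j\{\langle\psi^2(R)\rangle_Q+\gamma_j\}.$$
The subscript $Q$ is omitted when $Q=[0,1]^d$. The three stages below use the three parts in turn.

*Stage 1: Candidate scores.* Let $0\le l\le j<j^*$. A partition of the circle $\mathbb R/n\mathbb Z$ is *admissible* if it consists either of the intervals $[i\delta_l,(i+1)\delta_l)$, or of at most $M_j$ intervals with endpoints in $\delta_jn^{-2}\mathbb Z$. For each such partition and each $g\in\mathcal G_j$, put $T_i=Y_i-g(X_i)+\delta_lZ_i$ modulo $n$. Let $\hat\mu$ be the step function whose value on the cell $I$ is
$$\hat\mu_I=\frac{\sum_{T_i\in I}a_i}{1+\#\{i:T_i\in I\}}.\tag{3}$$
Form the score $\psi(y)=E_W\,\hat\mu\big(y+\sum_{i=l}^{j-1}\delta_iW_i\big)$, where the $W_i$ are independent copies of $W$. Let $\Psi_j$ consist of all these scores together with those of $\Psi_{j-1}$, where $\Psi_{-1}$ is empty.

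*Stage 2: Choice of scale.* Let $\hat\jmath$ be the largest $j<j^*$ for which some $\psi\in\Psi_j$ and $g\in\mathcal G_j$ satisfy
$$|\langle a\psi(R)\rangle|\ge2\hat\sigma.\tag{4}$$
Retain one such score.

*Stage 3: Fitting.* With this scale and score, find $g=\Pi_{\hat\jmath}f-t\in\mathcal G_{\hat\jmath}$ and numbers $\theta_1,\theta_2,S$, with $|\theta_2|\ge S>0$, such that
$$\Big|\langle q\psi(R)\rangle_Q-\theta_1\!\int\! q\Big|\le\sqrt\eta\,S,\qquad \Big|\langle qa\psi(R)\rangle_Q-\theta_2\!\int\! q\Big|\le\sqrt\eta\,S,\qquad \hat\sigma_Q\le2S.\tag{5}$$
This must hold for each of the $M_{\hat\jmath}$ cubes $Q$ and each monomial $q$ of degree at most $2r+2d$ in local coordinates. The integrals are over $[0,1]^d$. Report $\hat m=f$ and $\hat\rho=\delta_{\hat\jmath}$.

If Stage 2 finds nothing, put $\hat\jmath=-1$. If Stage 2 or Stage 3 finds nothing, report $\hat m=0$ and $\hat\rho=2$. Choices are made according to a fixed ordering, with one representative $f$ for each value of $\Pi_jf$.

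*Theorem 1.* The constants can be chosen so that the following hold under Condition 1.

(a) For every $n\ge3$, every $m\in\Sigma$, and every probability distribution $F$,
$$\Pr\{\operatorname{osc}(\hat m-m)\le\hat\rho\}\ge1-1/n.$$

(b) For every fixed $F$, $\hat\rho=O_p\{(\log n/n)^{\beta/(2\beta+1)}\}$.

(c) Suppose that $F$ has a finite mean and a *jump*, meaning that near some point it has a density with finite, unequal one-sided limits at that point. Then $\hat\rho=O_p\{(\log n/n)^{\beta/(\beta+1)}\}$.

Several ingredients are borrowed. Smoothing the errors before estimating their score was used by Stone (1975), and the resulting smoothed Fisher information was studied by Gupta, Lee, Price, and Valiant (2022). Regressing the added noise on the perturbed observation, as in (3), is denoising score matching (Vincent 2011). Donoho (1988) showed that Fisher information admits distribution-free lower confidence bounds.

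The additional difficulty here is that errors in the fitted curve can both conceal and create structure in the residuals. Stage 2 deals with this by taking the *finest* scale at which (4) holds. The failure of (4) at all finer scales forces enough regularity on $u$ for the local averages in (5) to control pointwise values.

## 3. ADAPTATION TO THE ERROR DISTRIBUTION

Write $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$, let $F_t$ be the distribution of $\varepsilon+t$, and define the Hellinger modulus
$$\omega(\delta)=\sup_{|t|\le\delta}H(F_t,F).$$

*Condition 2.* $F$ has a density $p$ and a finite mean, and there is a $K>1$ such that $\omega(K\delta)\ge2\omega(\delta)$ for all sufficiently small $\delta$.

The growth requirement holds whenever $\omega^2(\delta)\asymp\delta^\alpha\{\log(1/\delta)\}^\nu$ with $\alpha>0$. Finite Fisher information gives $\omega^2(\delta)\asymp\delta^2$. Exponential and uniform errors give $\omega^2(\delta)\asymp\delta$, and gamma errors with shape $\alpha<2$ give $\omega^2(\delta)\asymp\delta^\alpha$ (see Ibragimov and Has'minskii 1981). The condition also allows densities that are rough throughout an interval.

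Let $r_n(F)$ be the unique solution $\delta$ of
$$n\,\delta^{1/\beta}\omega^2(\delta)=\log n.\tag{6}$$
If $\omega^2(\delta)\asymp\delta^\alpha$, then $r_n(F)\asymp(\log n/n)^{\beta/(\alpha\beta+1)}$.

*Condition 3.* There is a $K_0$ such that, for all small $t>0$, the line can be divided into at most $K_0$ intervals on each of which
$$\phi_t(y)=\frac{p(y-t)-p(y)}{p(y-t)+p(y)}\qquad(0/0=0)$$
is monotone.

Condition 3 holds, for example, for all log-concave densities and all gamma densities.

*Theorem 2.* Under Conditions 1 and 2, $r_n(F)$ is the minimax rate when $F$ is known. That is, an estimator depending on $F$ has error $O_p\{r_n(F)\}$, and there is a $c>0$ such that
$$\inf_{\check m}\sup_{m\in\Sigma}\Pr\{\operatorname{osc}(\check m-m)\ge c\,r_n(F)\}\to1.\tag{7}$$
The band of Section 2, which does not depend on $F$, has $\hat\rho=O_p\{r_n(F)\}$ in each of the following cases:

(a) Condition 3 holds.

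(b) $s\le d$ and $F$ has bounded support.

In these cases no logarithmic factor is lost, either for ignorance of $F$ or for insisting on validity under every other error distribution. The next result shows that case (b) cannot be extended to smoother curves.

*Theorem 3.* Assume Condition 1 with $s>d$. For $0<\alpha<2$, let $\mathcal F_\alpha$ be the set of distributions with mean 0, bounded support, and a density satisfying $\omega^2(\delta)\asymp\delta^\alpha$ as $\delta\to0$. Put
$$e_\alpha=\frac{3\beta}{(\alpha+1)(2\beta+1)}.$$

(a) For every $F\in\mathcal F_\alpha$, $\hat\rho=O_p\{n^{-e_\alpha}(\log n)^{\beta/(2\beta+1)}\}$.

(b) Let $\alpha>1/2$. There is a $c>0$ such that, for every sequence of estimators $\check m$ not depending on $F$, some fixed $F\in\mathcal F_\alpha$ has
$$\limsup_{n\to\infty}\ \sup_{m\in\Sigma}\Pr\{\operatorname{osc}(\check m-m)\ge c\,n^{-e_\alpha}\}\ge1/4.$$

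(c) For $\alpha\le1/2$, statement (b) holds with $e_\alpha$ replaced by any number greater than $2\beta/\{(2\alpha+1)\beta+1\}$.

When $\beta>1$, both $e_\alpha$ and the fraction in (c) are strictly smaller than $\beta/(\alpha\beta+1)$. This gives the following corollary.

*Corollary 1.* Under Condition 1, a single sequence of estimators can have error $O_p\{r_n(F)\}$ for every $F$ of bounded support that satisfies Condition 2 if and only if $s\le d$.

A count of parameters explains the threshold. At resolution $\delta$ the curve has about $\delta^{-d/s}$ parameters and a bounded error distribution has about $\delta^{-1}$. The errors are no harder to learn than the curve precisely when $s\le d$.

For an illustration, take $s=2$, $d=1$, and $\alpha=1$, and ignore logarithms. The classical rate is $n^{-2/5}$, and the rate for known errors is $n^{-2/3}$. The band attains $n^{-2/3}$ for exponential errors. For all of $\mathcal F_1$ it attains $n^{-3/5}$, and no method can guarantee a better exponent on that class.

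## 4. BOOTSTRAP BANDS FOR THE CURVE

When the errors have mean 0 the level of the curve is identified. Put
$$\tilde m=\hat m+n^{-1}\sum_i\{Y_i-\hat m(X_i)\}.$$
Draw $n$ values with replacement from the residuals $Y_i-\tilde m(X_i)$. For $0<\alpha_0<1$, let $q^*$ be the $1-\alpha_0$ quantile of the bootstrap distribution of the absolute value of their mean.

*Corollary 2.* Assume Condition 1, and let $F$ have mean 0 and finite positive variance. Then the band
$$\tilde m(x)\pm(q^*+\hat\rho),\qquad x\in[0,1]^d,$$
has simultaneous coverage at least $1-\alpha_0-o(1)$, uniformly over $\Sigma$. If in addition $s>d$ and $F$ has a jump, then the coverage tends to $1-\alpha_0$ uniformly over $\Sigma$, and
$$\sqrt n\,(q^*+\hat\rho)\to_p z_{1-\alpha_0/2}\{\operatorname{var}(\varepsilon)\}^{1/2},$$
where $z_{1-\alpha_0/2}$ is the standard normal quantile.

The skewed example of Härdle and Bowman (1988) combines a twice differentiable curve with centered exponential errors. With a uniform random design and a known smoothness bound, Corollary 2 applies to that example. The whole curve is then covered by a band that is asymptotically as narrow as the usual interval for a single mean. The method is not told that the error density has a jump.

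## 5. DISCUSSION

Confidence statements cannot in general adapt to unknown smoothness of the curve (Low 1997). Theorems 1 and 2 show that they can adapt to the errors. Sharp features of an error distribution can be verified from data, and all residuals contribute to verifying them, although only a few observations bear on the curve at any one point.

The results have several limitations. The smoothness class must be specified, and the proofs use both the random design and the independence of errors from design points. The searches are finite but very large, so the construction establishes what is attainable and is not a practical algorithm. In Theorem 3 the upper and lower bounds differ by a power of $\log n$ when $\alpha>1/2$. When $\alpha\le1/2$ a polynomial loss is proved, but its exact exponent is not determined.

## APPENDIX: PROOFS

### A.1 Proof of Theorem 1(a)

In this subsection $C$ and $c$ depend only on $s$ and $d$, and not on $\eta$ or $A$. The report $(0,2)$ is always correct, so assume that $j^*>0$.

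*Concentration.* If $j<j^*$, then $M_j<n$ and hence $C_0/(\eta\delta_j)\le n^\beta$. It follows that $j^*\le C\log n$, that members of $\mathcal G_j$ have at most $n^C$ restrictions to any one cube, and that $\mathcal G_j$ and $\Psi_j$ have at most $n^{CM_j}$ elements.

For a score at scale $\delta_j$ and $g\in\mathcal G_j$, write $\Delta=m-g$ and
$$\sigma(t)^2=\gamma_j\{v(t)+\gamma_j\},\qquad \bar\sigma_Q^2=|Q|^{-1}\int_Q\sigma(\Delta)^2 .$$
Let $U$ be any of $q\psi(R)$, $qa\psi(R)$, and $\psi^2(R)$. Then $|U|\le1$ and $U^2\le\psi^2(R)$. Let $\bar v$ be the average of $v(\Delta)$ over $Q$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$|\langle U\rangle_Q-E\langle U\rangle_Q|\le\Big(\frac{2\bar vx}{N|Q|}\Big)^{1/2}+\frac{2x}{N|Q|}.$$

For Stage 2, condition on the first part and take $x=CM_j\log n$. For Stage 3, condition on the first two parts, which fixes the scale and the score, and take $x=C\log n$. In both cases $x/(N|Q|)\le C\gamma_j/A$, which is at most $\eta^2\gamma_j/8$ for large $A$. A union bound gives an event $\mathcal E$, of probability at least $1-1/n$, on which all the averages in Stages 2 and 3 satisfy
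$$|\langle U\rangle_Q-E\langle U\rangle_Q|\le\eta\bar\sigma_Q,\qquad |\hat\sigma_Q^2/\bar\sigma_Q^2-1|\le\eta.\tag{A.1}$$
The second inequality follows from the first because $\gamma_j\le\bar\sigma_Q$. The rest of the argument takes place on $\mathcal E$.

*Regularity.* Put $\Psi_{j^*}=\Psi_{j^*-1}$, use subscripts to indicate the scale, and consider the property
$$|b_j(t)|\le4\sigma_j(t)\quad\text{for all }\psi\in\Psi_j\text{ and all }t.\tag{$*_j$}$$
It holds for $j=j^*$, since $|b|\le\sqrt v$ and $\gamma_{j^*}\ge1$.

Suppose that $(*_{j+1})$ holds and that $\psi\in\Psi_j\subset\Psi_{j+1}$. By (1),
$$v_j(t)=Ev_{j+1}(t+\delta_jW),\qquad b_j(t)=2Eb_{j+1}(t+\delta_jW).$$
Differentiating the density of $W$ gives
$$\delta_jb_j'(t)=2E\{b_{j+1}(t+\delta_jW)\tanh W\}.$$
Jensen's inequality and the bound $\gamma_{j+1}\le C\gamma_j$ now show that $|b_j|+\delta_j|b_j'|\le C\sigma_j$. Also $\delta_j|v_j'|\le v_j$, because $|\kappa'|\le\kappa$. Hence at scale $\delta=\delta_j$, whenever $|t'-t|\le\delta$,
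$$\sigma(t')\le e^{|t'-t|/\delta}\sigma(t),\qquad |u(t')-u(t)|+|b(t')-b(t)|\le C\sigma(t)\frac{|t'-t|}{\delta}.\tag{A.2}$$

*The selected scale.* Suppose that $(*_{j+1})$ holds and $(*_j)$ fails. By periodicity, $|b(t_0)|>4\sigma(t_0)$ for some $\psi\in\Psi_j$ and $t_0\in[0,n]$. There is a $g=\Pi_jm-t\in\mathcal G_j$ with $\|\Delta-t_0\|_\infty\le\eta\delta_j$. For this $g$, (A.1) and (A.2) give
$$|\langle a\psi(R)\rangle|\ge(4-C\eta)\sigma(t_0),\qquad \hat\sigma\le(1+C\eta)\sigma(t_0).$$
Thus (4) holds if $\eta$ is small. Downward induction from $j^*$ proves that
$$(*_j)\text{ holds whenever }\hat\jmath<j\le j^*.\tag{A.3}$$
If $\hat\jmath=-1$ the report is $(0,2)$. Otherwise let $j=\hat\jmath$ and $\delta=\delta_j$. By (A.3), the retained score satisfies (A.2).

*Existence of a solution.* For the curve $g$ that satisfied (4), (A.1) gives
$$\Big|\int b(\Delta)\Big|\ge2\hat\sigma-\eta\bar\sigma\ge\bar\sigma\ge\int\sigma(\Delta).$$
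Hence $|b(t_0)|\ge\sigma(t_0)$ for some $t_0\in[0,n]$. Take $f=m$, let $t$ be the grid point nearest to $t_0$, and put $\theta_1=u(t_0)$, $\theta_2=b(t_0)$, and $S=\sigma(t_0)$. By (A.1) and (A.2), the first two expressions in (5) are at most $C\eta S$, and $\hat\sigma_Q\le(1+C\eta)S$. So (5) has a solution.

*Accuracy of every solution.* Take any solution, write $\tau=\sqrt\eta$, and work in local coordinates on one cube $Q$. There $\chi=\Pi_jm-g$ is a polynomial of degree at most $r$, and
$$|\Delta-\chi|\le\eta\delta,\qquad |m-f+t-\chi|\le\eta\delta.$$
By (5) and (A.1), $\int\sigma(\Delta)\le\bar\sigma_Q\le3S$. Combine (5), (A.1), and (A.2) with the equivalence of norms in finite dimensions. For every polynomial $q$ of degree at most $2r+2d$, this gives
$$\Big|\int\{u(\chi)-\theta_1\}q\Big|+\Big|\int\{b(\chi)-\theta_2\}q\Big|\le C\tau S\|q\|_\infty.\tag{A.4}$$

Let $w(x)=\prod_ix_i(1-x_i)$ and $G=\sup|\nabla\chi|$. Since $b=\delta u'$ and $w$ vanishes on the boundary, integration by parts yields
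$$\int b(\chi)\,w|\nabla\chi|^2=-\delta\int\{u(\chi)-\theta_1\}\operatorname{div}(w\nabla\chi).$$
Equivalence of norms gives $\int w|\nabla\chi|^2\ge cG^2$ and $\|\operatorname{div}(w\nabla\chi)\|_\infty\le CG$. Applying (A.4) to both sides and using $|\theta_2|\ge S$, we obtain
$$(c-C\tau)SG^2\le C\tau\delta SG.$$
Therefore $G\le C\tau\delta$ when $\eta$ is small.

Let $y=m(x)-f(x)+t$ for any $x\in Q$. Then $|\Delta-y|\le C\tau\delta$ and $|\chi-y|\le C\tau\delta$ throughout $Q$. Use (A.2) with base point $\Delta$, integrate over $Q$, and apply (A.4) with $q=1$. This gives
$$|u(y)-\theta_1|\le C\tau S,\qquad |\delta u'(y)-\theta_2|\le C\tau S.$$
The numbers $\theta_1,\theta_2,S$ are common to all cubes. These inequalities therefore hold on the whole range of the continuous function $m-f+t$, which is an interval. On that interval $|u'|\ge S/(2\delta)$, while $u$ varies by at most $2C\tau S$. Its length is at most $4C\tau\delta\le\delta$. ∎

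### A.2 A Bound on the Radius

From now on $\eta$ and $A$ are fixed, and constants may also depend on $F$. For a partition $\mathcal P$, let $H_{\mathcal P}$ be the Hellinger distance between vectors of cell probabilities. Given $l\le j$, let $P$ be the distribution of
$$\varepsilon+(m-\Pi_jm)(X)+\delta_lZ,$$
and let $P_t$ be its translate by $t$.

*Lemma 1.* Let $\mathcal P$ be admissible for $l\le j$. Suppose that, for some $t>0$ and $J>0$,
$$J\le(\delta_l/t)^2H_{\mathcal P}^2(P_t,P),\qquad (\delta_j/\delta_l)^2J\ge300\gamma_j.\tag{A.5}$$
Put $\lambda=\sup_y\sum_{I\in\mathcal P}\min\{P_y(I),1/N\}$. Then
$$\Pr(\hat\rho>\delta_j)\le1/n+4\lambda/J.$$

*Proof.* Let $T=\varepsilon+(m-\Pi_jm)(X)+y+\delta_lZ$. As in (2),
$$\mu_I(y)=E(a\mid T\in I)=\delta_l\,\partial_yP_y(I)/P_y(I).$$
Define $\mathcal J(y)=\sum_IP_y(I)\mu_I(y)^2\le1$. The curve $y\mapsto\{P_y(I)^{1/2}\}_I$ has speed $\mathcal J(y)^{1/2}/(2\delta_l)$. Hence $\max\mathcal J\ge4J$. In particular $\gamma_j<1$, so $j<j^*$.

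The number $\mathcal J(y)$ is the maximum of $E\{2a\,h(T)-h^2(T)\}$ over step functions $h$ on $\mathcal P$ with $|h|\le1$. Since $\int|\kappa'|\le1$ and $\int|\kappa''|\le1$, the function $\mathcal J$ is Lipschitz with constant $3/\delta_l$. Also $J\ge1/n$. So one of the shifts $y$ allowed in $\mathcal G_j$ has $J'=\mathcal J(y)\ge4J-3n^{-2}\ge J$.

Consider (3) for $g=\Pi_jm-y$, and let $N_I$ be the cell counts. Conditioning on cell membership gives
$$E(\hat\mu_I-\mu_I)^2\le E(1+N_I)^{-1}\le\min[1,\{NP_y(I)\}^{-1}].$$
By Markov's inequality, $\sum_IP_y(I)(\hat\mu_I-\mu_I)^2\le J'/4$ with probability at least $1-4\lambda/J$. In that event,
$$\sum_IP_y(I)\hat\mu_I\mu_I\ge J'/2,\qquad \sum_IP_y(I)\hat\mu_I^2\le9J'/4.$$

By (1), the associated score $\psi$ at scale $\delta_j$ has the same function $u$ as $\hat\mu$ has at scale $\delta_l$. By Jensen's inequality its function $v$ is no larger. Thus
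$$\int b_j(\Delta)\ge(\delta_j/\delta_l)J'/2,\qquad \int v_j(\Delta)\le9J'/4.$$
If $(*_j)$ held, we would have
$$(\delta_j/\delta_l)^2J'^2/4\le16\gamma_j(9J'/4+\gamma_j)\le52\gamma_jJ',$$
contrary to (A.5). So $(*_j)$ fails. On $\mathcal E$, (A.3) then gives $\hat\jmath\ge j$, and Stage 3 has a solution. ∎

### A.3 Proofs of the Upper Bounds

We use the following facts.

First, $\gamma_j\asymp\delta_j^{-1/\beta}\log n/n$. If (A.5) holds and $\lambda\le CM_j/n$, then $\lambda/J=O(1/\log n)$. This covers every partition with at most $M_j$ cells.

Second, suppose that $F$ has a finite mean and $t$ is bounded, and that $\delta_l\le n^{-c}$. A partition of the line into $O(\log n)$ intervals becomes admissible when it is restricted to $[-n/2,n/2)$ and its endpoints are rounded. For the partition of mesh $\delta_l$, restriction suffices. Under $P$ or $P_t$, these operations and reduction modulo $n$ change the cell containing an observation with probability $O(1/n)$. This follows from Markov's inequality and the bound $1/\delta_l$ on the densities. Hence $H_{\mathcal P}(P_t,P)$ changes by $O(n^{-1/2})$. This is negligible wherever it is used below, so we may work with partitions of the line.

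*Theorem 1(b).* Take $l=j$ and an integer $D$ with $F([-D+1,D-1])\ge.9$. Partition the circle into $I=[-D,D)$ and its complement, and let $t=2D$. For large $n$ and small $\delta_j$, $P(I)\ge.8$ and $P_t(I)\le.2$. We may therefore take $J=c\delta_j^2$. Then (A.5) holds when $\delta_j$ is of order $(\log n/n)^{\beta/(2\beta+1)}$, with a sufficiently large constant.

*Theorem 1(c).* Let the jump be at $y_0$, with one-sided limits $p_-$ and $p_+$. Take $l=j$, $\delta=\delta_j$, $I=[y_0+D\delta,y_0+2D\delta)$, and $t=3D\delta$. The perturbation added to $\varepsilon$ in the definition of $P$ is at most $\delta(1+|Z|)$ in absolute value, and $Z$ has exponential tails. Hence, as $\delta\to0$,
$$\Big|\frac{P(I)}{D\delta}-p_+\Big|+\Big|\frac{P_t(I)}{D\delta}-p_-\Big|\le2|p_+-p_-|\Pr(|Z|>D-1)+o(1).$$
For a large fixed $D$, the three intervals determined by $I$ give $H^2_{\mathcal P}(P_t,P)\ge c\delta$. We may take $J=c\delta$, and (A.5) holds when $\delta$ is of order $(\log n/n)^{\beta/(\beta+1)}$, with a sufficiently large constant.

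*Preliminaries under Condition 2.* The triangle inequality gives $\omega(x\delta)\le(1+x)\omega(\delta)$. In particular $\omega(\delta)\ge c\delta$ for $\delta\le1$, so
$$r_n(F)\le C(\log n/n)^{\beta/(2\beta+1)}.\tag{A.6}$$
By convexity of $H^2$, $H^2(P,F)\le E(2+|Z|)^2\omega^2(\delta_l)\le16\,\omega^2(\delta_l)$. Consequently
$$H_{\mathcal P}(P_t,P)\ge H_{\mathcal P}(F_t,F)-8\omega(\delta_l).\tag{A.7}$$
Replace $K$ by $K^7$. For small $\delta_l$ there is then a $t\in(0,K\delta_l]$ with $H(F_t,F)\ge100\,\omega(\delta_l)$. We show that two partitions give $H_{\mathcal P}(P_t,P)\ge2\omega(\delta_l)$. Whenever $n\omega^2(\delta_l)\to\infty$, either of them allows the choice
$$J=\omega^2(\delta_l)/K^2.\tag{A.8}$$

The first partition requires Condition 3. It quantizes the likelihood ratio, a device also used by Pensia, Jog, and Loh (2024) and Compton and Valiant (2025). The sets $\{2^{-i-1}<\pm\phi_t\le2^{-i}\}$, $0\le i\le\log_2n$, and the remaining set, on which $|\phi_t|\le1/n$, split into $O(\log n)$ intervals. On an interval $I$ of the first kind,
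$$\big\{\sqrt{F_t(I)}-\sqrt{F(I)}\big\}^2\ge\frac{\{F_t(I)-F(I)\}^2}{2\{F_t(I)+F(I)\}}\ge\frac18\int_I\phi_t^2\,d(F_t+F).$$
Since $\int\phi_t^2\,d(F_t+F)\ge H^2(F_t,F)$, we get $H_{\mathcal P}^2(F_t,F)\ge\{H^2(F_t,F)-2n^{-2}\}/8$. The claim follows from (A.7).

The second partition has mesh $\delta_l$. Let $\bar p$ be the histogram of $p$ on it. On a cell $I$, let $h_1$ be the mean of $\sqrt p$ and $h_2=\sqrt{\bar p}\ge h_1$. Then
$$\int_I(\sqrt p-h_2)^2=2|I|h_2(h_2-h_1)\le2|I|(h_2^2-h_1^2)=\frac1{|I|}\iint_{I\times I}\big\{\sqrt{p(x)}-\sqrt{p(y)}\big\}^2dx\,dy.$$
Summing over cells gives $H^2(p,\bar p)\le2\omega^2(\delta_l)$, and the same holds for $F_t$. Thus $H_{\mathcal P}(F_t,F)\ge97\,\omega(\delta_l)$, and the claim again follows from (A.7).

If $F$ has bounded support and $\delta_l\le n^{-c}$, each $P_y$ puts all but $O(1/n)$ of its mass on an interval of fixed length. For the second partition, therefore,
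$$\lambda\le C/(n\delta_l).\tag{A.9}$$

*Theorem 2, upper bounds.* Take $l=j$ with $C_1r_n(F)\le\delta_j<2C_1r_n(F)$. By (6),
$$\gamma_j\le CC_1^{-1/\beta}\omega^2(\delta_j).$$
Hence $n\omega^2(\delta_j)\to\infty$, and (A.8) satisfies (A.5) when $C_1$ is large. In case (a) use the first partition. In case (b) use the second. There $\beta\le1$ gives $1/\delta_j\le M_j$, so $\lambda\le CM_j/n$ by (A.9). In both cases Lemma 1 gives $\Pr(\hat\rho>\delta_j)\to0$.

If $F$ is known, use the second partition with $P$ replaced by the distribution of $\varepsilon+\delta_jZ$. As in Lemma 1, some $y$ has $\mathcal J(y)\ge300\gamma_j$. The score $\psi=\sum_I\mu_I(y)1_I$ can be computed from $F$, and it has $b(y)=v(y)=\mathcal J(y)$. Add it to $\Psi_j$ and to the later sets. Section A.1 is unaffected, and $(*_j)$ now fails. The resulting estimator has error at most $\delta_j$ with probability at least $1-1/n$.

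*Theorem 3(a).* Use the second partition, with $C_2n^{-1/(\alpha+1)}\le\delta_l<2C_2n^{-1/(\alpha+1)}$. By (A.8) and (A.9), $J\asymp\delta_l^\alpha$ and $\lambda/J\le CC_2^{-(\alpha+1)}$. This is arbitrarily small for large $C_2$. The second inequality in (A.5) holds if
$$\delta_j^{2+1/\beta}\ge C\delta_l^{2-\alpha}\log n/n.$$
It can thus be met with $\delta_j\asymp n^{-e_\alpha}(\log n)^{\beta/(2\beta+1)}$. Since $\beta>1$, this choice has $j\ge l$ for large $n$, and Lemma 1 applies. ∎

### A.4 Proofs of the Lower Bounds

We use two standard facts (Tsybakov 2009, chap. 2). Total variation distance is at most $H$. The average of the two error probabilities of any test is at least $(1-H^2/2)^2/4$.

*Proof of (7).* Let $k=\lceil\{c_1r_n(F)\}^{-1/s}\rceil$ with $c_1\le1$, and divide $[0,1]^d$ into $M=k^d$ cubes. In each cube, independently and with probability $1/2$, place a smooth nonnegative bump of height $c_2k^{-s}$ that vanishes near the boundary. For small $c_2\le1$ all the resulting curves belong to $\Sigma$. An estimator with error below $c_2k^{-s}/2$ identifies every bump.

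Condition on the design. The $M$ testing problems are independent, and at least $M/2$ cubes contain at most $2n/M$ points. For large $n$, the Hellinger affinity $1-H^2/2$ in such a cube is at least
$$\{1-\omega^2(r_n)/2\}^{2n/M}\ge\exp\{-2n\omega^2(r_n)/M\}\ge n^{-2c_1^{1/\beta}}.$$
The probability of identifying every bump is therefore at most $(1-n^{-4c_1^{1/\beta}}/4)^{M/2}$. By (A.6), $M\ge n^{1/(2\beta+2)}$ for large $n$. The probability tends to 0 when $c_1$ is small. ∎

*Proof of Theorem 3(b) and (c).* We put a prior distribution on $\mathcal F_\alpha$ and bound the available information by that of the predictive density.

Let $p^\circ$ be a symmetric density supported on $[-2,2]$, constant on $[-1,1]$, and with a Lipschitz square root on the line. Let $\varphi\ne0$ be smooth and supported in $[0,1/2]$, with $\int\varphi=\int y\varphi(y)\,dy=0$. For a large integer $L$ and coefficients $\xi_{lk}\in[-1,1]$, put
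$$\zeta_l(y)=\sum_{k=0}^{L^l-1}\xi_{lk}\varphi(L^ly-k),\qquad \zeta=\sum_{l\ge0}L^{-l\alpha/2}\zeta_l,\qquad p_\xi=p^\circ+c_3\zeta.$$
Choose $c_3$ so that $|c_3\zeta|\le p^\circ(0)/2$ for all $\xi$. Then $p_\xi$ is a density with mean 0. Moreover $\sqrt{p_\xi}-\sqrt{p^\circ}$ is a bi-Lipschitz function of $\zeta$, so
$$c\|\zeta-\zeta(\cdot-t)\|_2-C|t|\le H\{p_\xi,p_\xi(\cdot-t)\}\le C\|\zeta-\zeta(\cdot-t)\|_2+C|t|.\tag{A.10}$$
The terms of $\zeta_l$ have disjoint supports. Hence, with $C$ independent of $L$,
$$\|\zeta_l-\zeta_l(\cdot-t)\|_2\le C\min(1,L^l|t|)\Big(L^{-l}\sum_k\xi_{lk}^2\Big)^{1/2}.\tag{A.11}$$

Suppose that all $\xi_{lk}=\pm1$. Summing (A.11) gives $\omega(\delta)\le C\delta^{\alpha/2}$. At $t=L^{-l}/2$, level $l$ contributes an increment of norm exactly $\sqrt2\|\varphi\|_2L^{-l\alpha/2}$. The other levels together contribute at most
$$CL^{-l\alpha/2}\sum_{i\ge1}\big\{L^{-i\alpha/2}+L^{-i(1-\alpha/2)}\big\},$$
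which is less than half as much if $L$ is large. By (A.10) and monotonicity of $\omega$, $\omega(\delta)\ge c\delta^{\alpha/2}$ for small $\delta$. Thus $p_\xi\in\mathcal F_\alpha$. As the prior distribution, take independent fair signs.

Let $m_0=0$. Let $m_1\in\Sigma$ be a smooth function with $\|m_1\|_\infty=\delta$, supported in a cube of volume at most $C\delta^{1/\beta}$, and antisymmetric under a reflection of that cube. Then $\operatorname{osc}(m_1)=2\delta$, and $m_1(X)$ has a real characteristic function $\vartheta$.

Let $\mathbf p$ be the joint density of $(\varepsilon_1,\dots,\varepsilon_n)$ after averaging over $\xi$. Let $\Lambda$ be the probability measure on $\mathbb R^n$ whose density is the squared modulus of the unitary Fourier transform of $\sqrt{\mathbf p}$. It is exchangeable. By Plancherel's identity, the squared Hellinger distance between the two mixture distributions of the data is
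$$\mathcal H^2=2\int\Big\{1-\prod_i\vartheta(z_i)\Big\}d\Lambda(z)\le2n\int\{1-\vartheta(z_1)\}\,d\Lambda(z).$$
Here we used $1-xy\le(1-x)+(1-y)$ for $x,y\in[-1,1]$.

By Plancherel's identity again, the right side is $n$ times the expected squared Hellinger distance produced by shifting only $\varepsilon_1$, by the amount $m_1(X_1)$. The conditional density of $\varepsilon_1$ given the other errors is $p_{\bar\xi}$, where $\bar\xi=E(\xi\mid\varepsilon_2,\dots,\varepsilon_n)$. Therefore
$$\mathcal H^2\le Cn\delta^{1/\beta}\sup_{|t|\le\delta}E\,H^2\{p_{\bar\xi},p_{\bar\xi}(\cdot-t)\}.\tag{A.12}$$

To bound $E\bar\xi_{lk}^2$, condition also on all the other signs, which can only increase the second moment. Let $\mathbf p_+$ and $\mathbf p_-$ be the two resulting densities of $(\varepsilon_2,\dots,\varepsilon_n)$. Then
$$E\bar\xi_{lk}^2\le E\int\frac{(\mathbf p_+-\mathbf p_-)^2}{2(\mathbf p_++\mathbf p_-)}\le E\,H^2(\mathbf p_+,\mathbf p_-)\le CnL^{-l(\alpha+1)}.$$
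By (A.10), (A.11), and Minkowski's inequality, the square root of the supremum in (A.12) is at most
$$C\delta+C\sum_{l\ge0}L^{-l\alpha/2}\min(1,L^l\delta)\min\big\{1,\ n^{1/2}L^{-l(\alpha+1)/2}\big\}.\tag{A.13}$$

If $\alpha>1/2$, replace $\min(1,L^l\delta)$ by $L^l\delta$ and split the sum at $L^l=n^{1/(\alpha+1)}$. Both parts are geometric, so (A.13) is at most $C\delta n^{(2-\alpha)/\{2(\alpha+1)\}}$. Thus
$$\mathcal H^2\le C\delta^{2+1/\beta}n^{3/(\alpha+1)}.$$
If $\alpha\le1/2$, use the second entry of the last minimum throughout. Then (A.13) is at most $Cn^{1/2}\delta^{\alpha+1/2}\log(1/\delta)$, and
$$\mathcal H^2\le Cn^2\delta^{2\alpha+1+1/\beta}\log^2(1/\delta).$$

In either case, taking $\delta$ to be the error bound stated in the theorem makes $\mathcal H\le1/2$ for large $n$. No estimate has error less than $\delta$ for both $m_0$ and $m_1$. Let $\pi_n(\xi)$ be the probability of an error of at least $\delta$ under $p_\xi$, averaged over these two curves. Then $E\pi_n(\xi)\ge1/4$. The prior distribution does not depend on $n$, so Fatou's lemma applied to $1-\pi_n$ gives $E\limsup_n\pi_n(\xi)\ge1/4$. Some fixed $\xi$ therefore has the required property. ∎

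### A.5 Proof of Corollary 2

Let $\bar\varepsilon$ be the mean of the errors. By the definition of $\tilde m$,
$$\|\tilde m-m-\bar\varepsilon\|_\infty\le\operatorname{osc}(\hat m-m).\tag{A.14}$$
The residuals have mean 0. By Theorem 1 and (A.14), they differ from the errors by $o_p(1)$, uniformly in $i$.

We use two properties of the Mallows metric $d_2$ (Bickel and Freedman 1981, sec. 8). The empirical distribution of a sample with finite variance converges to its parent in $d_2$. For two distributions with mean 0, the $d_2$ distance between sums of $n$ independent copies, divided by $\sqrt n$, is at most the distance between the distributions. Together with the central limit theorem, these show that
$$\sqrt n\,q^*\to_p z_{1-\alpha_0/2}\{\operatorname{var}(\varepsilon)\}^{1/2}$$
uniformly over $\Sigma$.

Outside an event of probability at most $1/n$, (A.14) shows that the band covers $m$ if $|\bar\varepsilon|\le q^*$, and only if $|\bar\varepsilon|\le q^*+2\hat\rho$. The first implication gives the lower bound on coverage. If $s>d$ and $F$ has a jump, Theorem 1(c) gives $\hat\rho=o_p(n^{-1/2})$, and the remaining statements follow. ∎

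## REFERENCES

Baraud, Y., Birgé, L., and Sart, M. (2017), "A New Method for Estimation and Model Selection: ρ-Estimation," *Inventiones Mathematicae*, 207, 425–517.

Bickel, P. J. (1982), "On Adaptive Estimation," *The Annals of Statistics*, 10, 647–671.

Bickel, P. J., and Freedman, D. A. (1981), "Some Asymptotic Theory for the Bootstrap," *The Annals of Statistics*, 9, 1196–1217.

Compton, S., and Schramm, T. (2026), "Algorithms for Adaptive and Heteroskedastic Linear Regression at the Computational Threshold," arXiv:2608.18402.

Compton, S., and Valiant, G. (2025), "Attainability of Two-Point Testing Rates for Finite-Sample Location Estimation," arXiv:2502.05730.

Donoho, D. L. (1988), "One-Sided Inference About Functionals of a Density," *The Annals of Statistics*, 16, 1390–1420.

Dümbgen, L., and Johns, R. B. (2004), "Confidence Bands for Isotonic Median Curves Using Sign Tests," *Journal of Computational and Graphical Statistics*, 13, 519–533.

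Gupta, S., Lee, J. C. H., Price, E., and Valiant, P. (2022), "Finite-Sample Maximum Likelihood Estimation of Location," in *Advances in Neural Information Processing Systems 35*.

Hall, P., and Horowitz, J. (2013), "A Simple Bootstrap Method for Constructing Nonparametric Confidence Bands for Functions," *The Annals of Statistics*, 41, 1892–1921.

Hall, P., and Van Keilegom, I. (2009), "Nonparametric 'Regression' When Errors Are Positioned at End-Points," *Bernoulli*, 15, 614–633.

Härdle, W., and Bowman, A. W. (1988), "Bootstrapping in Nonparametric Regression: Local Adaptive Smoothing and Confidence Bands," *Journal of the American Statistical Association*, 83, 102–110.

Ibragimov, I. A., and Has'minskii, R. Z. (1981), *Statistical Estimation: Asymptotic Theory*, New York: Springer.

Jirak, M., Meister, A., and Reiss, M. (2014), "Adaptive Function Estimation in Nonparametric Regression With One-Sided Errors," *The Annals of Statistics*, 42, 1970–2002.

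Linton, O., and Xiao, Z. (2007), "A Nonparametric Regression Estimator That Adapts to Error Distribution of Unknown Form," *Econometric Theory*, 23, 371–413.

Low, M. G. (1997), "On Nonparametric Confidence Intervals," *The Annals of Statistics*, 25, 2547–2554.

Neumann, M. H., and Polzehl, J. (1998), "Simultaneous Bootstrap Confidence Bands in Nonparametric Regression," *Journal of Nonparametric Statistics*, 9, 307–333.

Pensia, A., Jog, V., and Loh, P.-L. (2024), "Communication-Constrained Hypothesis Testing: Optimality, Robustness, and Reverse Data Processing Inequalities," *IEEE Transactions on Information Theory*, 70, 389–414.

Stone, C. J. (1975), "Adaptive Maximum Likelihood Estimators of a Location Parameter," *The Annals of Statistics*, 3, 267–284.

——— (1982), "Optimal Global Rates of Convergence for Nonparametric Regression," *The Annals of Statistics*, 10, 1040–1053.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

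Vincent, P. (2011), "A Connection Between Score Matching and Denoising Autoencoders," *Neural Computation*, 23, 1661–1674.

Young, E. H., Shah, R. D., and Samworth, R. J. (2026), "Outrigger Local Polynomial Regression," arXiv:2603.11282.
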